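\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\WK}{\mathcal{W}^\infty_{\alpha,K_0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gfix}{\gamma_{\mathrm{fix}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}

\title{Many Simple or Few Complex Experts?\\ A Dimension Threshold for Softmax Mixtures\\ of Normal Polynomial Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

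\begin{document}
\maketitle

\begin{abstract}
A mixture-of-experts (ME) model with $m$ polynomial experts of degree $k$ in $s$ covariates has about $m(k+1)^s$ parameters. Mendes and Jiang asked how a given number of parameters should be divided between $m$ and $k$, and found that a bounded degree suffices for the worst-case rate over a Sobolev ball. We determine how far this conclusion extends to individual targets, for normal experts with known variance, a single softmax gate with affine scores, and uniform covariates on a cube. If $s\le2$, fixed degrees come arbitrarily close to the best exponent of Kullback-Leibler approximation, for every bounded regression function. If $s\ge3$, they lose at most half of that exponent, and we construct targets of any prescribed finite smoothness which show that one half cannot be improved. For these targets, the smallest model of a given accuracy has both $m$ and $k$ growing as powers of its size. The lower bounds place no restriction on the coefficients of the gate or of the experts.
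\end{abstract}

\section{Introduction}

A mixture-of-experts (ME) model \citep{jacobs1991,jordan1994} describes the distribution of a response $Y$ given covariates $X$ by averaging several regression models, with weights that depend on $X$. There are two ways to enlarge it: one can add experts, or one can make each expert richer. \citet{mendes2011} made this choice a mathematical question by taking the experts to be polynomials of degree $k$. \textit{For a given number of parameters, how large should $k$ be, and how large should the number $m$ of experts be?}

Their answer rests on the upper bound $m^{-2[\alpha\wedge(k+1)]/s}$ for the Kullback-Leibler (KL) approximation error, where $s$ is the number of covariates and the regression function has $\alpha$ bounded derivatives. They draw two conclusions from it. The first is that the degree need not be large: a constant $k\ge\alpha-1$ gives the optimal rate over the Sobolev ball, and for $\alpha=\infty$ they propose a degree logarithmic in the sample size (their Proposition 4.1 and Remark 2). The second is that $m$ and $k$ should be balanced. An upper bound over a ball leaves both points open for the target one actually faces. That target may admit a much faster rate, and the bound does not say which pairs $(m,k)$ attain it.

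In this paper we compare the choices of $(m,k)$ one target at a time. We work with normal experts of known variance, a single softmax gate with affine scores, and uniform covariates on $[0,1]^s$. Suppose that a bounded regression function can be approximated with KL error $N^{-r}$ using $N$ parameters, when $m$ and $k$ are both chosen freely. We show that if $s\le2$, every exponent below $r$ is attained with some fixed degree. If $s\ge3$, every exponent below $r/2$ is attained with some fixed degree. Our main result is an example showing that the factor $1/2$ is the best possible, in every dimension $s\ge3$ and within every Sobolev ball of finite order. In the example, both $m$ and $k$ must grow as powers of $N$. So the first conclusion of \citet{mendes2011} extends to all individual targets exactly when $s\le2$. When $s\ge3$, there are targets for which their second conclusion holds at the level of exponents.

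The threshold comes from the normalization shared by the softmax weights. If one expert has the largest score all along a segment, then every weight that matters varies slowly in the middle of that segment. Where two experts overlap, one of them therefore cannot be split into simpler experts without splitting the other as well. In the plane, $m$ convex regions have $O(m)$ common boundaries, and this costs little. In three dimensions they can have order $m^2$ common boundaries. We place the overlap along a saddle surface, and prove that no arrangement of simple experts avoids the quadratic cost.

\citet{zeevi1998} and \citet{jiang1999} give approximation rates for linear experts, and \citet{norets2010} gives rates for normal experts and general conditional densities. Much of the later theory concerns estimation when the truth is itself a finite mixture; see \citet{nguyen2023} and \citet{nguyen2025}. \citet{kratsios2024} give approximation rates for neural network experts, and \citet{he2026} and \citet{ghosh2026} prove oracle inequalities for dense and sparse gates. The choice between $m$ and $k$ also resembles the choice between mesh size and degree for finite elements \citep{gui1986}, where the pieces do not overlap. We are not aware of an earlier comparison of fixed and growing degree in ME models that holds for every target, or of a target for which both $m$ and $k$ were shown to need polynomial growth.

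Several ideas in the proofs are borrowed. The use of a saddle to force quadratically many convex pieces is due to \citet{chazelle1984}. His polyhedron has a thin region that the pieces must fill exactly. No region is prescribed in our problem, and the constraint on the pieces has to be extracted from the KL divergence. For the upper bounds we use the metric of \citet{dubiner1995}. \citet{dai2024} showed that it controls the variation of bounded polynomials on any convex body, by restricting them to inscribed parabolas and segments. We need a version in which the polynomial may be very large on a small set and the pieces can be produced by a softmax gate.

We use the following notation. We write $|S|$ for the Lebesgue measure of a set $S$, $|x|$ for the Euclidean norm, $\phi$ for the standard normal density and $\sigma(t)=1/(1+e^{-t})$. A convex body is a compact convex set with non-empty interior. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $m$, $k$, the sample size or the accuracy $\eps$. Numbered constants keep their values.

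Section \ref{s:prelim} defines the target, the model and the exponents to be compared. Section \ref{s:main} states the upper bound, the example and the resulting threshold. Section \ref{s:effects} draws the consequences for the choice of $m$ and $k$, and Section \ref{s:concl} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{s:prelim}

This section fixes the setting, which is the normal case of the one in \citet{mendes2011}, with multinomial logistic weights.

\subsection{Target density}

\begin{assumption}\label{a:target}
The covariate $X$ is uniform on $\Omega=[0,1]^s$. Given $X=x$, the response has density $\phi(y-h(x))$, where $h$ is measurable and $|h|\le K_0$.
\end{assumption}

Any other known variance reduces to this case by scaling. A covariate density that is bounded above and away from zero changes the errors below by constant factors only. For an integer $\alpha\ge1$, let $\WK$ be the set of functions on $\Omega$ whose partial derivatives of orders $0,\dots,\alpha$ are bounded by $K_0$.

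\subsection{Mixture-of-experts model}

Let $\F_{m,k}$ be the class of conditional densities
\begin{equation}\label{eq:model}
f(y|x)=\sum_{j}g_j(x)\,\phi(y-q_j(x)),\qquad g_j(x)=\frac{e^{\ell_j(x)}}{\sum_{i}e^{\ell_i(x)}},
\end{equation}
with at most $m$ terms. The \textit{scores} $\ell_j$ are affine, and the $q_j$ are real polynomials of total degree at most $k$. All coefficients are unrestricted, so our lower bounds also apply to any compact parameter set. Each expert has $J_k=\binom{k+s}{s}$ coefficients, and
\[
(k+1)^s/s!\le J_k\le(k+1)^s .
\]
The gate has at most $(s+1)m$ coefficients. We therefore call $mJ_k$ the \textit{size} of the model.

\subsection{Approximation error and model size}

The KL divergence at a covariate value $x$, and the approximation error on a convex body $P$, are
\[
D_f(x)=\int\phi(y-h(x))\log\frac{\phi(y-h(x))}{f(y|x)}\,dy,\qquad
E_{m,k}(h;P)=\inf_{f\in\F_{m,k}}\int_PD_f(x)\,dx .
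\]
For a single expert, $D_f=(q_1-h)^2/2$. We write $E_{m,k}(h)=E_{m,k}(h;\Omega)$. The sizes needed for accuracy $\eps$, with the degree fixed and with the degree free, are
\[
N_k(\eps)=\min\{mJ_k:E_{m,k}(h)\le\eps\},\qquad N(\eps)=\min_{k\ge0}N_k(\eps).
\]

\begin{definition}[Size exponents]
Let
\[
\gamma(h)=\limsup_{\eps\to0}\frac{\log N(\eps)}{\log(1/\eps)},\qquad
\gamma_k(h)=\limsup_{\eps\to0}\frac{\log N_k(\eps)}{\log(1/\eps)},\qquad
\gfix(h)=\inf_{k\ge0}\gamma_k(h).
\]
\end{definition}

Thus $1/\gamma$ is the supremum of the exponents $r$ for which models of size at most $N$ reach error $O(N^{-r})$. The number $1/\gfix$ is the same supremum when the degree may depend on $h$ and $r$ but not on $N$. Clearly $\gamma\le\gfix$.

\section{Main results}\label{s:main}

We first bound the cost of replacing complex experts by simple ones. We then give targets for which that cost has to be paid.

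\subsection{Reducing the degree}

\begin{theorem}[Degree reduction]\label{thm:reduce}
Under Assumption \ref{a:target}, suppose that $E_{m,k}(h)\le\eps$, where $m,k\ge1$ and $0<\eps\le1$. Let $K\ge0$ be an integer, let $T\ge2$, and put $L=\log(4mkT/\eps)$. The following hold with a constant $C$ that depends only on $s$ and $K_0$.

I. For every $s$, there is an $M\le CL^C\,mk^s\,T^{s}$ with
\[
E_{M,K}(h)\le CL^C\big(\sqrt\eps+T^{-2(K+1)}\big).
\]

II. For $s\le2$, there is an $M\le CL^C\,mk^s\,T^{2s}$ with
\[
E_{M,K}(h)\le CL^C\big(\eps+T^{-2(K+1)}\big).
\]
\end{theorem}

No smoothness of $h$ is assumed. With $T=2$ and $K=\lceil\log(1/\eps)\rceil$, the theorem converts any model into one of logarithmic degree and of the same size, up to logarithmic factors. Up to such factors, the error is unchanged if $s\le2$, and is at most the square root of the original error in general.

\subsection{A target that needs many complex experts}

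Fix $s\ge3$, an integer $\alpha\ge1$, and numbers $K_0>0$, $0<\theta\le1$ and $A\ge2\alpha+2$. For an integer $\lambda\ge2$, define on the box $\B=[0,1]^2\times[-2,2]$ the function
\begin{equation}\label{eq:H}
H_\lambda(u,v,w)=\chi(w)\big[\sigma(t)\cos\omega u+(1-\sigma(t))\cos\omega v\big],
\end{equation}
where
\[
t=\lambda^2(w+u^2-v^2),\qquad\omega=\lambda^{1+\theta},\qquad\chi(w)=(4-w^2)^{\alpha+1}.
\]
Above the saddle $w=v^2-u^2$ this function oscillates in $u$, and below it in $v$. Both oscillations are present in a layer of thickness about $\lambda^{-2}$ around the saddle.

We stack copies of \eqref{eq:H} at all dyadic scales. For $i\ge1$ let $I_i=[1/(i+1),1/i]$, let $w_i$ be the increasing affine map of $I_i$ onto $[-2,2]$, and put $\lambda_i=2^i$ and $a_i=c_0\lambda_i^{-A}$. Define
\begin{equation}\label{eq:h}
h(x)=a_iH_{\lambda_i}(x_1,x_2,w_i(x_3))\quad\text{for }x_3\in I_i,
\end{equation}
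and $h(x)=0$ for $x_3=0$. On the $i$th slab, the derivatives of order at most $\alpha$ are bounded by $Ca_i(i\lambda_i)^{2\alpha}$, and they vanish at both ends of $I_i$. We can therefore fix $0<c_0\le4^{-\alpha-2}$ so small that $h\in\WK$.

\begin{theorem}[Lower bound]\label{thm:example}
Let $s\ge3$, and let $h$ in Assumption \ref{a:target} be given by \eqref{eq:h}. There is a constant $C$ such that the following hold for all sufficiently small $\eps$, with $L=\log(1/\eps)$.

I. There are $m\le L^C\eps^{-1/(2A)}$ and $k\le L^C\eps^{-\theta/(2A)}$ with $E_{m,k}(h)\le\eps$.

II. If $E_{m,k}(h)\le\eps$ and $k+1\le L^{-C}\eps^{-\theta/(2A+2)}$, then
\[
m(k+1)^2\ge L^{-C}\eps^{-(1+\theta)/(A+1)} .
\]

III. If $E_{m,k}(h)\le\eps$, then $m(k+1)\ge L^{-C}\eps^{-(1+\theta)/(2A)}$.
\end{theorem}

Part II is the main assertion. When $\theta$ is small and $A$ is large, it says that a model of low degree needs nearly the square of the number of parameters used in Part I. Low degree here includes every fixed degree, every power of $\log(1/\eps)$, and small powers of $1/\eps$. The target does not depend on $\eps$, and the gap is present at every small $\eps$.

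\subsection{The dimension threshold}

The two theorems together determine how much can be lost by keeping the degree fixed.

\begin{corollary}[Dimension threshold]\label{cor:threshold}
Under Assumption \ref{a:target}, $\gfix(h)=\gamma(h)$ if $s\le2$, and $\gfix(h)\le2\gamma(h)$ for every $s$. For every $s\ge3$, integer $\alpha\ge1$ and $K_0>0$,
\[
\sup\left\{\frac{\gfix(h)}{\gamma(h)}:\ h\in\WK,\ 0<\gamma(h)<\infty\right\}=2 .
\]
\end{corollary}

The worst ratio thus jumps from one to two at $s=3$, and does not increase in higher dimensions.

\section{Effects of $m$ and $k$}\label{s:effects}

For a sample of size $n$, \citet{mendes2011} choose $m$ and $k$ by minimizing the sum of their approximation bound and the number of parameters divided by $n$. Replacing the bound by the actual error gives
\[
U_n(m,k)=E_{m,k}(h)+\frac{mJ_k}{n},\qquad U_n^*=\min_{m,k}U_n(m,k).
\]
This is a version of the index of resolvability of \citet{barron1991}.

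\begin{proposition}\label{pro:mk}
Under Assumption \ref{a:target}, the following hold.

I. Let $s\le2$. There is a constant $C$, depending only on $s$ and $K_0$, such that for every $h$ and every $n\ge3$,
\[
\min_{m\ge1,\;k\le\log n}U_n(m,k)\le C(\log n)^C\,U_n^* .
\]

II. Let $s\ge3$. Every ball $\WK$ contains an $h$ such that, for some $c>0$ and all large $n$,
\[
U_n(m,k)\ge n^c\,U_n^*\qquad\text{whenever }\min(m,k)\le n^c .
\]

III. Let $s\ge3$, $\frac{s-2}{2s-2}<\beta<1$ and $\eta>0$. Every ball $\WK$ contains an $h$ such that, for all small $\eps$, every pair $(m,k)$ attaining the smallest size $N=N(\eps)$ satisfies $N^{\beta-\eta}\le m\le N^{\beta+\eta}$.
\end{proposition}

\begin{remark}
Part III shows that no division of the parameters between $m$ and $k$ suits all targets. For $s=3$ and any $\beta\in(1/4,1)$, some smooth target calls for about $N^\beta$ experts with about $N^{1-\beta}$ coefficients each. This is consistent with the worst-case result of \citet{mendes2011}, because the targets \eqref{eq:h} are easier to approximate than their bound for $\WK$ indicates.
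\end{remark}

\begin{remark}
The advantage of high degree depends on the overlap of the experts. Suppose that the gate is hard, so that each $x$ is sent to the expert with the largest score, and that the resulting piecewise polynomial has squared $L^2$ error at most $\eps$. Then \eqref{eq:hard} below holds with $\eps$ in place of $\sqrt\eps$, and hence so does Part I of Theorem \ref{thm:reduce}, in every dimension.
\end{remark}

Table \ref{tbl:rates} evaluates the bounds $1/\gamma\ge2A/(1+s\theta)$ and $1/\gfix\le(A+1)/(1+\theta)$, which follow from Parts I and II of Theorem \ref{thm:example}.

\begin{table}[h]
\caption{Exponent $r$ in the approximation rate $N^{-r}$ for the target \eqref{eq:h}, with $s=3$.}
\label{tbl:rates}
\centering
\begin{tabular}{ccccc}
\hline
$A$&$\theta$&free degree, at least&fixed degree, at most&ratio, at least\\
\hline
4&0.05&6.95&4.77&1.46\\
10&0.02&18.86&10.79&1.74\\
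100&0.002&198.8&100.8&1.97\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s:concl}

We have compared simple and complex experts target by target, for normal experts with known variance under a single affine softmax gate. With one or two covariates, fixed degrees come arbitrarily close to the best approximation exponent. With three or more, they lose at most half of it, and losses arbitrarily close to one half occur in every Sobolev ball of finite order. For the targets that show this, neither a few complex experts nor many simple ones are efficient.

These results concern the approximation error and the criterion $U_n$. We have not proved a lower bound on the risk of the maximum likelihood estimator, and a regularized estimator may pay for fewer parameters than its model contains. The lower bounds use the single normalization in \eqref{eq:model}, and we make no claim for hierarchical gates. We also leave open which other exponential families have the same threshold.

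\appendix

\section{Showing the main estimates}\label{ap:estimates}

This appendix proves the estimates behind the two theorems. It uses three elementary lemmas, which are collected in Appendix \ref{ap:aux}, and the following two notions.

\begin{definition}[Power partition]
Let $P$ be a convex body, and take finitely many affine functions $\ell_i$, with repeated functions counted once. The \emph{power partition} they generate consists of those sets $\{x\in P:\ell_i(x)=\max_j\ell_j(x)\}$ that have non-empty interior. These sets are its \emph{cells}.
\end{definition}

The cells are convex, cover $P$ and have disjoint interiors. Cutting $P$ by a hyperplane is a special case. By Lemma \ref{l:glue}, models on the cells of a power partition can be joined into one model of the form \eqref{eq:model}, and this can be repeated.

\begin{definition}[Tame function]
Let $T\ge2$. A real-analytic function $F$ is \emph{$(T,R)$-tame} on a convex body $Q$ if, for all $y,z\in Q$, the function $\zeta\mapsto F(y+\zeta(z-y))$ extends holomorphically to the disc $|\zeta|\le T$ and is bounded there by $R$.
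\end{definition}

By Cauchy's estimates, the Taylor polynomial $F_K$ of degree $K$ of such a function, at any point of $Q$, satisfies
\begin{equation}\label{eq:taylor}
|F-F_K|\le2RT^{-(K+1)}\quad\text{on }Q .
\end{equation}

\subsection{Polynomials on a convex body}

The KL divergence allows an expert to be very large on a small set. We therefore need a partition result that tolerates such sets. Constants in this subsection depend only on $s$.

\begin{proposition}\label{p:tame}
Let $P\subset\R^s$ be a convex body, $k\ge1$, $T\ge2$ and $L\ge\log(4kT)$. There is a power partition of $P$ into at most $C(kTL^2)^s$ cells with the following property. For every real polynomial $q$ of degree at most $k$ and every $R>0$, the cells on which $q$ is not $(T,C_0R)$-tame have total volume at most
\[
CL^{2s}\,|\{x\in P:|q(x)|>R\}| .
\]
Here $C$ and $C_0\ge1$ depend only on $s$.
\end{proposition}

The statement is affinely invariant. By John's theorem we may assume that $P$ contains the unit ball and lies in the ball of radius $s$ about the origin. For a unit vector $\xi$ let $d_\xi(x)=\max_{z\in P}\xi\cdot z-\xi\cdot x$. Then $P$ is the set on which all $d_\xi$ are non-negative, $d_\xi\le2s$ on $P$, and $d_\xi(0)\ge1$. Dubiner's metric is
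\[
\rho(x,y)=\max_{|\xi|=1}\Big|\sqrt{d_\xi(x)}-\sqrt{d_\xi(y)}\Big| .
\]
It satisfies $|x-y|/(2\sqrt{2s})\le\rho(x,y)\le|x-y|^{1/2}$. The ball $B(x,r)=\{y\in P:\rho(x,y)\le r\}$ is an intersection of slabs, and hence a convex body. We also use the doubling property $|B(x,2r)|\le4^s|B(x,r)|$, valid for all $x\in P$ and $r>0$ \citep[Theorem 2.3]{dai2024}.

\begin{lemma}\label{l:partition}
For $0<r\le1/2$, there is a power partition of $P$ into at most $C(r^{-1}\log(1/r))^s$ cells of $\rho$-diameter at most $5r$.
\end{lemma}

\begin{proof}
Every bounded open convex set $G\subset\R^s$ carries a self-concordant barrier with parameter at most $Cs$. In particular, it carries a convex $C^2$ function $\beta$ such that, for $x,y\in G$,
\begin{equation}\label{eq:barrier}
\{x+z:z'\nabla^2\beta(x)z<1\}\subset G,\qquad\nabla\beta(x)\cdot(y-x)\le Cs ;
\end{equation}
see \citet[Theorems 2.1.1 and 2.5.1, Proposition 2.3.2]{nesterov1994}. Let $t$ run over the numbers $r^2,2r^2,4r^2,\dots$ that are at most $4s$, and let $\beta_t$ be such a function for the open $t$-neighborhood $G_t$ of $P$.

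The second property in \eqref{eq:barrier} gives $|\nabla\beta_t|\le C/t$ on $P$. Since $d_\xi+t>0$ on $G_t$, the first gives $z'\nabla^2\beta_t(x)z\ge(\xi\cdot z)^2/(d_\xi(x)+t)^2$. Thus $\beta_t+\log(d_\xi+t)$ is convex for every $\xi$.

The convex function $\Psi=\sum_tt\beta_t$ satisfies $|\nabla\Psi|\le C\log(1/r)$ on $P$. We approximate it by tangent planes, following the argument of \citet{dudley1974}. Put $\Phi(x)=x+\nabla\Psi(x)$, and choose a maximal set of points $x_i\in P$ whose images under $\Phi$ are $r$-separated. There are at most $C(r^{-1}\log(1/r))^s$ of them. Let $\ell_i$ be the affine function tangent to $\Psi$ at $x_i$. For each $x\in P$ there is an $i$ with $|\Phi(x)-\Phi(x_i)|\le r$, and then
\[
\Psi(x)-\ell_i(x)\le(\nabla\Psi(x)-\nabla\Psi(x_i))\cdot(x-x_i)\le\tfrac12|\Phi(x)-\Phi(x_i)|^2\le r^2/2 .
\]
Hence $0\le\Psi-\max_i\ell_i\le r^2/2$ on $P$. We take the power partition generated by the $\ell_i$.

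Let $x$ and $y$ lie in one cell, and write $\Delta F=F(x)+F(y)-2F((x+y)/2)$. Then $\Delta\Psi\le r^2$, and each $\Delta\beta_t$ is non-negative. With $a=d_\xi(x)$ and $b=d_\xi(y)$, it follows that for every $t$,
\[
r^2\ge t\,\Delta\beta_t\ge-t\,\Delta\log(d_\xi+t)=-t\log\left(1-\frac{(a-b)^2}{(a+b+2t)^2}\right)\ge\frac{t(a-b)^2}{(a+b+2t)^2}.
\]
If $a+b<r^2$, then $|\sqrt a-\sqrt b|\le r$. Otherwise choose $t$ with $t\le a+b<2t$. This gives
\[
(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}\le18r^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:growth}
Let $q$ have degree at most $k$, let $x\in P$, and suppose that $|q|\le Se^{k\rho(x,\cdot)}$ on $P$, where $S>0$. If $y,z\in P$, $\zeta\in\mathbb C$ and $r>0$ satisfy $\rho(x,y)\le r$ and $(1+|\zeta|)\rho(y,z)\le r$, then
\[
|q(y+\zeta(z-y))|\le S\exp\{C_1kr\log(2+1/r)\}.
\]
\end{lemma}

\begin{proof}
Suppose first that $r>1/2$. The point $y+\zeta(z-y)$ has norm at most $Cr$, and $|q|\le Se^{Ck}$ on the cube $[-s^{-1/2},s^{-1/2}]^s\subset P$. Lemma \ref{l:classical}(a), applied in each coordinate, gives the bound $Se^{Ckr}$.

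Now let $r\le1/2$. Consider the real curve of degree at most three
\[
\Gamma(t)=\big(1-2(t^2+r^2)\big)\big(y+\kappa(t)(z-y)\big),\qquad\kappa(t)=\operatorname{Re}\zeta+\frac tr\operatorname{Im}\zeta .
\]
It satisfies $\Gamma(ir)=y+\zeta(z-y)$. We claim that for real $|t|\le1/2$, with $\tau=|t|+r$,
\begin{equation}\label{eq:curve}
\Gamma(t)\in P\quad\text{and}\quad\rho(x,\Gamma(t))\le C\tau .
\end{equation}
Fix $\xi$, and put $a=\sqrt{d_\xi(y)}$, $b=\sqrt{d_\xi(z)}$ and $\kappa=\kappa(t)$. Since $1+|\kappa|\le(1+|\zeta|)\tau/r$, we have $(1+|\kappa|)|b-a|\le\tau$. Let $p=a+\kappa(b-a)$, so that $|p-a|\le\tau$. Then
\[
d_\xi(y+\kappa(z-y))=p^2+\kappa(1-\kappa)(b-a)^2,
\]
and the last term is at most $\tau^2$ in absolute value. The number $d_\xi(\Gamma(t))$ is a convex combination of this quantity and $d_\xi(0)\ge1$, with weight $2(t^2+r^2)\in[\tau^2,2\tau^2]$ on the latter. It is therefore non-negative and within $C\tau^2$ of $p^2$. So its square root is within $C\tau$ of $a$. Since $\xi$ was arbitrary and $\rho(x,y)\le r$, this proves \eqref{eq:curve}.

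By \eqref{eq:curve}, the polynomial $F(t)=q(\Gamma(t))/(Se^{Ckr})$, of degree at most $3k$, satisfies $\log|F(t)|\le Ck|t|$ on $[-1/2,1/2]$. By Lemma \ref{l:classical}(a), $\log|F(t)|\le Ck\log(1+|t|)$ on all of $\R$. The Poisson inequality, which holds for each linear factor of $F$, now gives
\[
\log|F(ir)|\le\frac1\pi\int_\R\frac{r\log|F(t)|}{t^2+r^2}\,dt\le Ckr\log(2+1/r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:tame}]
Let $r_0=1/(kL)$. By Lemma \ref{l:partition}, there is a power partition into at most $C(kTL^2)^s$ cells of $\rho$-diameter at most $r_0/(1+T)$. It does not depend on $q$.

We may assume that $R=1$ and $q\ne0$. Put $Z=\{x\in P:|q(x)|>1\}$ and $\eta=(C_2L)^{-2s}$, where $C_2\ge2$ is chosen below. Call $x\in P$ \textit{good} if $|Z\cap B(x,r)|\le\eta|B(x,r)|$ for all $r>0$. By the Vitali covering lemma and the doubling property, the points that are not good have measure at most $C|Z|/\eta$. It therefore suffices to show that $q$ is $(T,C_0)$-tame on every cell containing a good point $x$.

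Let $S=\max_P|q|e^{-k\rho(x,\cdot)}$. We show that $S\le2e$. Let the maximum be attained at $y$, and put $r=\max\{\rho(x,y),1/k\}$, so that $|q(y)|\ge Se^{kr-1}$. Use polar coordinates about $y$ in the convex body $B(x,r)$. Since $x$ is good, there is a $z\in B(x,r)$ for which the set $Z'=\{t\in[0,1]:y+t(z-y)\in Z\}$ satisfies $\int_{Z'}st^{s-1}dt\le\eta$. This implies $|Z'|\le\eta^{1/s}=(C_2L)^{-2}$.

Put $F(\zeta)=q(y+\zeta(z-y))$ and $d=\lceil8C_1krL\rceil+1$. Lemma \ref{l:growth}, with $8r$ in place of $r$, gives $|F|\le Se^{d-1}$ on $|\zeta|\le3$. So the Taylor polynomial $F_d$ of $F$ at zero differs from $F$ on $[0,1]$ by at most $Se^{d-1}3^{-d}/2\le S/(2e)$. In particular, $|F_d|\le1+S/(2e)$ on $[0,1]\setminus Z'$. By Lemma \ref{l:classical}(b),
\[
Se^{kr-1}\le|F_d(0)|\le\Big(1+\frac S{2e}\Big)\exp\Big(\frac{4d}{C_2L}\Big).
\]
Since $kr\ge1$, we have $d\le CkrL$, and we can fix $C_2$ so that the last factor is at most $e^{kr}$. It follows that $S\le2e$.

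Finally, let $y$ and $z$ be any points of the cell of $x$, and let $|\zeta|\le T$. Lemma \ref{l:growth} with $r=r_0$ gives $|q(y+\zeta(z-y))|\le2e\exp\{C_1L^{-1}\log(2+kL)\}\le C_0$.
\end{proof}

\subsection{Lower bound for one saddle}\label{ap:saddle}

In this subsection and the next, the covariate is $x=(u,v,w)$ and the target is $h=aH_\lambda$, with $0<a\le4^{-\alpha-2}$. Then $|h|\le a\chi\le1/4$. Constants depend only on $\alpha$.

Let $\lambda\ge16$ and $\B_0=[0,1]^2\times[-3/2,3/2]$. On this box $\chi\ge1$. Fix $f\in\F_{m,k}$ and numbers $\eps$ and $L$ such that
\begin{equation}\label{eq:standing}
\int_{\B_0}D_f\le\eps,\qquad me^{-L}\le\eps\le1,\qquad2\le L\le k,\qquad ak^2\le1 .
\end{equation}
A \textit{cell} now means a cell of the power partition of $\B_0$ generated by the scores of $f$. A \textit{chord} is an affine map $\tau\mapsto x(\tau)$ from $[-6L,6L]$ into a single cell. Along a chord we regard $h$, $g_j$, $q_j$ and $D_f$ as functions of $\tau$, and we put $\bar D=\int_{-1}^1D_f\,d\tau$.

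The first lemma says that in the middle of a chord the whole mixture is no more flexible than one polynomial of degree $3k$, however many experts are active there.

\begin{lemma}\label{l:chord}
For every chord there is a polynomial $\tilde q(\tau)$ of degree at most $3k$ with
\[
\int_{-1}^1|h-\tilde q|\,d\tau\le CL\big\{\bar D^{1/2}+k^2(\bar D+\eps)\big\}.
\]
\end{lemma}

\begin{proof}
Let $\ell_i$ be a largest score on the cell, and put $\psi_j(\tau)=(\ell_i-\ell_j)(x(\tau))$. These affine functions are non-negative on $[-6L,6L]$, so $|\psi_j'|\le\psi_j(0)/(6L)$. Let $J_0=\{j:\psi_j(0)\le2L\}$. For $j\notin J_0$ we have $\psi_j\ge L$ on $[-1,1]$, and hence
\[
\sum_{j\notin J_0}g_j\le\sum_{j\notin J_0}e^{-\psi_j}\le\eps\le1\le\sum_{j\in J_0}e^{-\psi_j}
\]
on that interval. For $j\in J_0$ we have $|\psi_j'|\le1/3$. Thus each weight $g_j=e^{-\psi_j}/\sum_le^{-\psi_l}$ with $j\in J_0$ varies by at most a constant factor on $[-1,1]$.

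Let $J$ be the set of $j\in J_0$ for which $\{\tau\in[-1,1]:|q_j|>L+1\}$ has measure at most $k^{-2}$, and put $b=\sum_{j\notin J}g_j$. By Lemma \ref{l:normal}(b) with $\Lambda=L$,
\[
\int_{-1}^1b\le2\eps+Ck^2\int_{-1}^1\sum_jg_j\,1\{|q_j-h|>L\}\le Ck^2(\bar D+\eps).
\]
For $j\in J$, Lemma \ref{l:classical}(b) gives $|q_j|\le CL$ on $[-1,1]$. Let
\[
\mu=\sum_{j\in J}e^{-\psi_j}q_j\Big/\sum_{j\in J}e^{-\psi_j},
\]
with $\mu=0$ if $J$ is empty. Lemma \ref{l:normal}(c) gives $|\mu-h|\le CL(D_f^{1/2}+b+\eps)$ on $[-1,1]$. This also holds if $J$ is empty, since then $b=1$.

By Lemma \ref{l:classical}(a) and (c), $\mu$ is holomorphic and bounded by $CL7^k$ on the disc $|\tau|\le3$. Its Taylor polynomial $\tilde q$ of degree $3k$ therefore satisfies $|\mu-\tilde q|\le CL(7/27)^k\le CLe^{-k}\le CL\eps$ on $[-1,1]$. Adding the two errors and integrating proves the lemma.
\end{proof}

Let $c_1=\sigma(-101)/2$, and let $C_3\ge600$ be a constant to be fixed in Step 3 below. Call a chord \textit{oscillating} if there are an interval $I\subset[-1,1]$ of length at least $1/4$, a frequency $\nu\ge C_3k$ and a phase $\varphi$ such that
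\begin{equation}\label{eq:peak}
h(\tau)\ge c_1a+\max\{h(\tau-\pi/\nu),\,h(\tau+\pi/\nu)\}
\end{equation}
whenever both points $\tau\pm\pi/\nu$ lie in $I$ and $\cos(\nu\tau+\varphi)\ge1/2$.

We shall use the following sufficient condition. Where $t\ge3$, we have $|H_\lambda/\chi-\cos\omega u|\le2\sigma(-3)<0.1$. There, $h\ge0.4a$ if $\cos\omega u\ge1/2$, and $h\le0$ if $\cos\omega u\le-1/2$. Hence
\begin{equation}\label{eq:criterion}
\text{a chord is oscillating if $t\ge3$ on such an interval $I$ and $\omega|du/d\tau|\ge C_3k$.}
\end{equation}
The same holds with $t\le-3$ and with $v$ in place of $u$.

\begin{lemma}\label{l:osc}
There is a constant $c_2>0$ with the following property. If $\eps\le d_0:=c_2a^2/L^2$, then every oscillating chord has $\bar D\ge d_0$.
\end{lemma}

\begin{proof}
The points $\tau$ at which \eqref{eq:peak} is required have measure at least $\frac13(\frac14-\frac{4\pi}\nu)\ge\frac1{15}$. Let $\tilde q$ be as in Lemma \ref{l:chord}. If $\tilde q(\tau)$ exceeds both of $\tilde q(\tau\pm\pi/\nu)$, then $\tilde q$ is not constant and $\tau$ is within $\pi/\nu$ of a zero of $\tilde q'$. Such $\tau$ have measure at most $6\pi k/\nu\le1/30$.

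On a set of $\tau$ of measure at least $1/30$, the values of $|h-\tilde q|$ at $\tau$ and $\tau\pm\pi/\nu$ therefore add up to at least $c_1a$. So $\int_{-1}^1|h-\tilde q|\ge c_1a/90$. If $\bar D<d_0$, then Lemma \ref{l:chord} and $ak^2\le1$ bound the same integral by $C(\sqrt{c_2}+c_2)a$. This is impossible when $c_2$ is small.
\end{proof}

\begin{proposition}\label{p:saddle}
Assume \eqref{eq:standing} and $\lambda\ge16$, and put $\delta=72C_3Lk/\omega$.

(a) If $\eps\le d_0/32$, then $m\ge1/(2\delta)$.

(b) If $\eps\le d_0/(4\lambda^2)$ and $\delta\le1/(32\lambda)$, then $m\ge1/(64\delta^2)$.
\end{proposition}

\begin{proof}
(a) Suppose that $m\delta<1/2$. Consider the lines parallel to the $u$-axis with $0\le v\le1$ and $5/4\le w\le3/2$. On them $t\ge\lambda^2/4\ge3$. The part of each line in $\B_0$ is covered by at most $m$ intervals, each lying in a cell. So at least half of its points are midpoints of a segment of length $\delta$, along the line, that lies in a cell. These segments are oscillating chords by \eqref{eq:criterion}, and their midpoints fill a volume of at least $1/8$. Integrating the inequality $\bar D\ge d_0$ over the midpoints gives $d_0/8\le2\eps$, a contradiction.

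(b) Suppose that $m<1/(64\delta^2)$. We find many oscillating chords in the layer
\[
\mathcal L=\{(u,v,w):0\le u,v\le1,\ |t|\le100\}\subset\B_0 .
\]
In the coordinates $(u,v,t)$ the volume element is $\lambda^{-2}du\,dv\,dt$, so $|\mathcal L|=200\lambda^{-2}$.

\textit{Step 1: much of the layer lies in narrow cells.} Let $Q$ be a cell whose projections on the $u$-axis and on the $v$-axis are both longer than $\delta$. The convex set $Q-Q$ contains a vector with $u$-coordinate at least $\delta$ and a vector with $v$-coordinate at least $\delta$. One of these two, or else their average, has both coordinates at least $\delta/3$ in absolute value. Write that vector as $z-y$ with $y,z\in Q$.

The set $Q'=\frac12Q+\frac14(y+z)$ has volume $|Q|/8$. For every $x_0\in Q'$, the map
\[
x(\tau)=x_0+\frac{\tau}{24L}(z-y),\qquad|\tau|\le6L,
\]
is a chord of $Q$. Both $\omega|du/d\tau|$ and $\omega|dv/d\tau|$ are at least $\omega\delta/(72L)=C_3k$. Along the chord, $t$ is a polynomial of degree at most two, so the sets $\{t\ge3\}$ and $\{t\le-3\}$ each consist of at most two intervals. Hence either $|t|<3$ on a subset of $[-1,1]$ of measure at least one, or the chord is oscillating by \eqref{eq:criterion}. In both cases Lemma \ref{l:osc} gives
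\[
\int_{-1}^1\big(1\{|t|<3\}+D_f/d_0\big)\,d\tau\ge1 .
\]
Integrating over $x_0\in Q'$ yields $|Q|\le16\int_Q(1\{|t|<3\}+D_f/d_0)$. All such cells together thus have volume at most $16(6\lambda^{-2}+\eps/d_0)\le|\mathcal L|/2$.

The map $(u,v,w)\mapsto(v,u,-w)$ preserves $H_\lambda$, $\B_0$, $\mathcal L$ and the class $\F_{m,k}$. We may therefore assume that at least a quarter of $\mathcal L$ lies in cells whose projection on the $u$-axis has length at most $\delta$. We call these cells \textit{narrow}.

\textit{Step 2: nearby points of a parabola often share a cell.} Let $p=\lfloor1/\delta\rfloor$, so that $\delta\le1/p\le2\delta$. Draw $u\in[0,1]$, $v_0\in[0,1/p]$ and $t\in[-100,100]$ independently and uniformly. For $0\le i<p$, let $z_i$ be the point with $(u,v,t)$-coordinates $(u,v_0+i/p,t)$. In the original coordinates these points lie in order on a parabola, in a plane of constant $u$. Almost surely each of them is interior to a cell.

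List in order those $z_i$ that lie in narrow cells. Let $\mathsf X$ be their number, and let $\mathsf Y$ be the number of narrow cells that meet the plane. Then
\[
\E\mathsf X\ge p/4,\qquad\E\mathsf Y\le m\delta\le p/32 .
\]
The cells of the listed points contain no alternation $Q_1,\dots,Q_2,\dots,Q_1,\dots,Q_2$ with $Q_1\ne Q_2$. Indeed, the two segments joining the alternating points would cross at a point interior to both cells. A non-empty sequence on at most $\mathsf Y$ symbols with no such alternation has at most $2\mathsf Y-1$ maximal runs of equal symbols \citep{davenport1965}. So at least $\mathsf X-2\mathsf Y$ consecutive pairs in the list share a cell. At most $p/16$ consecutive pairs have indices differing by more than $16$.

The expected number of pairs $z_i,z_{i+j}$ with $1\le j\le16$ that share a cell is therefore at least $p/4-p/16-p/16=p/8$. One value of $j$ contributes at least $p/128$. For this $j$ put $\Delta=j/p\in[\delta,32\delta]$. Let $V$ be the set of points $(u,v,t)\in\mathcal L$ that lie in the same cell as $(u,v+\Delta,t)$. We have shown that $|V|\ge|\mathcal L|/128\ge\lambda^{-2}$.

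\textit{Step 3: these pairs give oscillating chords.} For a point of $V$, join the two points by a segment that is straight in the original coordinates, and parametrize it as a chord. With $\vartheta=1/2+\tau/(12L)$, the $(u,v,t)$-coordinates of $x(\tau)$ are
\begin{equation}\label{eq:shift}
\big(u,\ v+\vartheta\Delta,\ t+\vartheta(1-\vartheta)\lambda^2\Delta^2\big).
\end{equation}
Since $\lambda\Delta\le1$, we have $|t|\le101$ and $|dt/d\tau|\le1$ along the chord. Also $|dw/d\tau|\le1$, and $u$ is constant. Thus
\[
h(\tau)=aF_1(\tau)+aF_2(\tau)\cos(\nu\tau+\varphi),\qquad\nu=\frac{\omega\Delta}{12L}\ge C_3k,
\]
where $F_1=\chi(w)\sigma(t)\cos\omega u$ satisfies $|F_1'|\le C$, and $F_2=\chi(w)(1-\sigma(t))\ge2c_1$. If $\cos(\nu\tau+\varphi)\ge1/2$, it follows that $h(\tau)-h(\tau\pm\pi/\nu)\ge a(2c_1-C\pi/\nu)$. We fix $C_3$ so large that this is at least $c_1a$. The chord is then oscillating, and $\bar D\ge d_0$.

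For fixed $\tau$, the map \eqref{eq:shift} is a translation in the coordinates $(u,v,t)$, so it preserves volume. Integrating $\bar D\ge d_0$ over $V$ gives $d_0\lambda^{-2}\le2\eps$. This contradicts the assumption on $\eps$.
\end{proof}

\subsection{Upper bounds for one saddle}

The next lemma gives two approximations. The first resolves the layer with about $\lambda^2$ separate pieces. The second lets the gate produce the factor $\sigma(t)$, and needs only about $\lambda$ experts. It uses the fact that a fine lattice sum of Gaussians is almost constant, as in \citet{mazya1996}.

\begin{lemma}\label{l:upper}
Let $\lambda\ge2$ be an integer and let $L=\log(1/\eps)\ge2$. There is a $k\le CL\lambda^\theta$ such that

(a) $E_{m,k}(aH_\lambda;\B)\le C\eps$ for some $m\le CL\lambda^2$;

(b) if $\lambda\ge L$, then $E_{m,k}(aH_\lambda;\B)\le C(\eps+a^4)$ for some $m\le CL\lambda$.
\end{lemma}

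\begin{proof}
Let $p_z$ be the Taylor polynomial of $u\mapsto\cos\omega u$ at $z$, of degree $d=\lceil8L\lambda^\theta\rceil$. For $|u-z|\le L/\lambda$,
\begin{equation}\label{eq:cos}
|p_z(u)-\cos\omega u|\le\Big(\frac{eL\lambda^\theta}{d+1}\Big)^{d+1}\le e^{-d}\le\eps .
\end{equation}
We take $k=d+\lceil2L\rceil+2\alpha+2$.

(a) Cut $\B$ into $(4\lambda)^2$ columns over squares of side $1/(4\lambda)$. On the column over a square with corner $(u_0,v_0)$, write
\[
t=t_0+\lambda^2\{(u-u_0)^2-(v-v_0)^2\},
\]
where $t_0$ is affine. Cut the column by the planes $t_0=j/8$, for integers $|j|\le8(L+2)$. On the two outer pieces $|t|\ge L$, so $\sigma(t)$ is within $\eps$ of a constant. If $y,z$ lie in an inner piece and $|\zeta|\le2$, then at $y+\zeta(z-y)$ we have $|\operatorname{Im}t|\le\frac14+2(\frac34)^2<\frac\pi2$. So $\sigma(t)$ is $(2,1)$-tame on that piece.

By \eqref{eq:taylor}, on every piece $\sigma(t)$ is within $\eps$ of a polynomial $S$ of degree at most $\lceil2L\rceil$. By \eqref{eq:cos}, the expert $a\chi(w)[Sp_{u_0}(u)+(1-S)p_{v_0}(v)]$ is within $C\eps$ of $h$ there. Lemma \ref{l:glue} completes the proof.

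(b) For each $z_j=j/(\lambda L)\in[-2,2]$, with $j$ an integer, take two experts:
\[
\begin{array}{lll}
\text{first kind:}&\text{score }\lambda^2(w+2z_ju-z_j^2),&\text{mean }a\chi(w)p_{z_j}(u);\\[2pt]
\text{second kind:}&\text{score }\lambda^2(2z_jv-z_j^2),&\text{mean }a\chi(w)p_{z_j}(v).
\end{array}
\]
The exponentials of the scores are $e^{\lambda^2(w+u^2)}e^{-\lambda^2(u-z_j)^2}$ and $e^{\lambda^2v^2}e^{-\lambda^2(v-z_j)^2}$. By Poisson summation,
\[
\sum_{j\in\mathbb Z}e^{-\lambda^2(u-z_j)^2}=L\sqrt\pi\,\big(1+O(e^{-\pi^2L^2})\big).
\]
The terms with $|u-z_j|>L/\lambda$ contribute $O(e^{-L^2})$ to this sum. All other terms occur in the model, since $L/\lambda\le1$.

At a given point, let $J$ consist of the experts of the first kind with $|u-z_j|\le L/\lambda$ and those of the second kind with $|v-z_j|\le L/\lambda$. The experts outside $J$ have total weight $O(\eps)$. Within $J$, the two kinds have total weights $\sigma(t)+O(\eps)$ and $1-\sigma(t)+O(\eps)$. By \eqref{eq:cos}, the weighted average of the means in $J$ is $h+O(\eps)$, and each of these means is within $3a\chi\le1$ of $h$. Lemma \ref{l:normal}(d) gives $D_f\le C(\eps+a^4)$ throughout $\B$.
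\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:reduce}]
Choose $f\in\F_{m,k}$ with $\int_\Omega D_f\le2\eps$. In both parts we construct a piecewise polynomial of degree $K$ on an iterated power partition. By Lemma \ref{l:glue}, it suffices to count the pieces and to bound the squared $L^2$ distance to $h$.

I. Add independent standard Gumbel variables to the intercepts of the scores. The $j$th perturbed score is the largest at $x$ with probability $g_j(x)$ \citep{mcfadden1974}. By Lemma \ref{l:normal}(a) and the Cauchy-Schwarz inequality, the cells $P_j$ of the resulting power partition satisfy
\begin{equation}\label{eq:hard}
\sum_j\int_{P_j}\big((q_j-h)^2\wedge1\big)\le C\sqrt\eps
\end{equation}
in expectation. Fix a realization with distinct scores for which \eqref{eq:hard} holds.

Partition each $P_j$ by Proposition \ref{p:tame}, and take $R=K_0+1$. This gives at most $Cm(kTL^2)^s$ pieces. By \eqref{eq:hard}, the sets $P_j\cap\{|q_j|>R\}$ have total volume at most $C\sqrt\eps$. The pieces on which the corresponding $q_j$ is not $(T,C_0R)$-tame therefore have total volume at most $CL^{2s}\sqrt\eps$, and on them we use the zero polynomial. On any other piece we use a Taylor polynomial $\tilde q$ of $q_j$ of degree $K$. There $|q_j-h|\le C$, so \eqref{eq:taylor} gives
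\[
(\tilde q-h)^2\le CT^{-2(K+1)}+C\big((q_j-h)^2\wedge1\big).
\]
Integrating and using \eqref{eq:hard} proves Part I.

II. The power partition generated by the scores of $f$ can be cut into at most $10m$ simplices. This is clear for $s=1$. For $s=2$, each cell has at most four edges on the boundary of $\Omega$. Each of its other edges shares a segment with another cell, and different edges give different neighbors. The adjacency graph is planar and so has at most $3m$ edges. The cells thus have at most $10m$ edges in total, and we cut each cell along the diagonals from one vertex.

Fix one simplex, with barycentric coordinates $t_0,\dots,t_s$, and let $\ell_i$ be a largest score on it. Each $\psi_j=\ell_i-\ell_j$ is a combination of $t_0,\dots,t_s$ with non-negative coefficients. Put $\eta=1/(TL)$, and cut the simplex along all hyperplanes on which some barycentric coordinate takes one of the values $\eps,\eps(1+\eta),\eps(1+\eta)^2,\dots$. This gives at most $C(TL^2)^s$ pieces. The pieces on which some coordinate is at most $\eps$ throughout fill a fraction at most $C\eps$ of the simplex. On them we use the zero polynomial.

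On any other piece $W$ we have $\max_W\psi_j\le(1+\eta)\min_W\psi_j$ for all $j$. Let $J_W=\{j:\min_W\psi_j\le L\}$. Then, on $W$,
\[
\sum_{j\notin J_W}g_j\le\sum_{j\notin J_W}e^{-\psi_j}\le\eps\le1\le\sum_{j\in J_W}e^{-\psi_j}.
\]
For $j\in J_W$, the function $\psi_j$ varies by at most $1/T$ on $W$, and consequently $\max_Wg_j\le C\min_Wg_j$.

Partition $W$ by Proposition \ref{p:tame}, and take $R=K_0+L$. The same partition serves for all the experts. For each of its cells $Q$, let $J_Q$ be the set of $j\in J_W$ such that $q_j$ is $(T,C_0R)$-tame on $Q$, and put $b=\sum_{j\notin J_Q}g_j$ on $Q$. By Proposition \ref{p:tame} and Lemma \ref{l:normal}(b) with $\Lambda=L$,
\begin{equation}\label{eq:b}
\int_Wb\le\eps|W|+CL^{2s}\sum_{j\in J_W}\max_Wg_j\cdot|W\cap\{|q_j|>R\}|\le CL^{2s}\int_W(D_f+\eps).
\end{equation}
On $Q$ define
\[
\mu=\sum_{j\in J_Q}e^{-\psi_j}q_j\Big/\sum_{j\in J_Q}e^{-\psi_j},
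\]
with $\mu=0$ if $J_Q$ is empty. Lemma \ref{l:normal}(c), with $\Lambda=C_0R+K_0$, gives
\begin{equation}\label{eq:mu}
(\mu-h)^2\le CL^2(D_f+b+\eps).
\end{equation}
This also holds if $J_Q$ is empty, since then $b=1$.

For $y,z\in Q$, $|\zeta|\le T$ and $j\in J_Q$, we have $|\operatorname{Im}\psi_j(y+\zeta(z-y))|\le1$. By Lemma \ref{l:classical}(c), $\mu$ is $(T,2C_0R)$-tame on $Q$. We use its Taylor polynomial of degree $K$. By \eqref{eq:taylor}, \eqref{eq:b} and \eqref{eq:mu}, the total squared error is at most $CL^{2s+2}(\eps+T^{-2(K+1)})$. The number of pieces is at most $Cm(TL^2)^s(kTL^2)^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
I. Treat the slabs $\{x_3\in I_i\}$ in three groups. If $\lambda_i\le\eps^{-1/(4A)}$, use Lemma \ref{l:upper}(a). If $\eps^{-1/(4A)}<\lambda_i\le\eps^{-1/(2A)}$, use Lemma \ref{l:upper}(b); here $a_i^4\le\eps$, and $\lambda_i\ge L$ for small $\eps$. The remaining slabs form one box on which $h^2\le\eps$, and there we use a single expert with mean zero.

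By Lemma \ref{l:glue}, we obtain error at most $C\eps$ with $m\le CL\eps^{-1/(2A)}$ and $k\le CL\eps^{-\theta/(2A)}$. Replacing $\eps$ by $\eps/C$ proves Part I.

For Parts II and III we may assume that $m\le1/\eps$, since otherwise both conclusions hold. Choose $f\in\F_{m,k}$ with $\int_\Omega D_f\le2\eps$, and let $i\le L$. By Fubini's theorem we can fix $x_4,\dots,x_s$ so that the integral of $D_f$ over the resulting section of the $i$th slab is at most $2\eps$. In the coordinates $(u,v,w)$, the restriction of $f$ is a model of the form \eqref{eq:model} for the target $a_iH_{\lambda_i}$. Its error on $\B$ is at most $8i(i+1)\eps$.

We apply Proposition \ref{p:saddle} with $a=a_i$ and $\lambda=\lambda_i$, and with
\[
\eps'=16L^2\eps,\qquad L'=2L,\qquad k'=k+\lceil2L\rceil
\]
in place of $\eps$, $L$ and $k$. Then
\[
d_0=cL^{-2}\lambda^{-2A},\qquad\delta\le CL^2(k+1)\lambda^{-1-\theta}.
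\]
For small $\eps$ the first three conditions in \eqref{eq:standing} hold. The last holds whenever $\delta\le1$, because then $k'\le\omega\le\lambda^2$, while $a\le\lambda^{-4}$.

II. Take the largest $i$ with $\lambda_i^{2A+2}\le L^{-5}/\eps$. For small $\eps$ we have $i\le L$, $\lambda\ge16$ and
\[
\eps'\le16L^{-3}\lambda^{-2A-2}\le d_0/(4\lambda^2),\qquad\lambda\ge\tfrac12L^{-1/2}\eps^{-1/(2A+2)} .
\]
If $k+1\le L^{-3}\eps^{-\theta/(2A+2)}$, then $\delta\le CL^{-1/2}/\lambda\le1/(32\lambda)$. Proposition \ref{p:saddle}(b) gives
\[
m(k+1)^2\ge cL^{-4}\lambda^{2+2\theta}\ge L^{-7}\eps^{-(1+\theta)/(A+1)} .
\]

III. Take the largest $i$ with $\lambda_i^{2A}\le L^{-5}/\eps$. For small $\eps$ we have $i\le L$, $\lambda\ge16$ and $\eps'\le d_0/32$. The inequality $m\ge1/(2\delta)$ is trivial if $\delta>1$, and follows from Proposition \ref{p:saddle}(a) otherwise. Hence
\[
m(k+1)\ge cL^{-2}\lambda^{1+\theta}\ge L^{-4}\eps^{-(1+\theta)/(2A)} .\qedhere
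\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
For the first two assertions we may assume that $\gamma(h)<\infty$. Let $\gamma'>\gamma(h)$. For every small $\eps$ there are $m,k\ge1$ with $E_{m,k}(h)\le\eps$ and $mk^s\le\eps^{-\gamma'}$. Fix $K$, and apply Theorem \ref{thm:reduce} with $T=\eps^{-1/(2K+2)}$. Then $L=O(\log(1/\eps))$. Part I gives $\gamma_K\le2\gamma'+s/(K+1)$. If $s\le2$, Part II gives $\gamma_K\le\gamma'+s/(K+1)$. Now let $K\to\infty$ and $\gamma'\downarrow\gamma(h)$.

For the target \eqref{eq:h}, the three parts of Theorem \ref{thm:example} give
\[
\frac{1+\theta}{2A}\le\gamma(h)\le\frac{1+s\theta}{2A},\qquad\gfix(h)\ge\frac{1+\theta}{A+1}.
\]
Hence $\gfix/\gamma\ge2A(1+\theta)/\{(A+1)(1+s\theta)\}$, which tends to $2$ as $\theta\to0$ and $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:mk}]
I. Let $(m,k)$ attain $\eps=U_n^*\ge1/n$. If $\eps>1$, then $U_n(1,0)\le K_0^2/2+1\le C\eps$. Otherwise $E_{m,k}(h)\le\eps$ and $mJ_k\le n\eps\le n$. Apply Part II of Theorem \ref{thm:reduce} to the pair $(m,k\vee1)$, with $T=2$ and $K=\lfloor\log n\rfloor$. Here $L\le C\log n$ and $T^{-2(K+1)}\le1/n$. Both $E_{M,K}(h)$ and $MJ_K/n$ are then at most $C(\log n)^C\eps$.

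For Parts II and III we use the target \eqref{eq:h} with $\theta<1/(s-2)$, that is, with $1+s\theta<2(1+\theta)$. We take $A$ so large that
\begin{equation}\label{eq:gap}
\gamma_-:=\frac{1+s\theta}{2A}<\gamma_+:=\frac{1+\theta}{A+1}.
\end{equation}

II. Part I of Theorem \ref{thm:example} gives $U_n^*\le n^{-1/(1+\gamma_-)+o(1)}$. Put $\eps=n^{-1/(1+\gamma_+)}$, and let $\min(m,k)\le n^c$, with $c>0$ small. We claim that $U_n(m,k)\ge L^{-C}\eps$, where $L=\log(1/\eps)$. This is clear if $E_{m,k}(h)>\eps$, so suppose that $E_{m,k}(h)\le\eps$.

If $k\le n^c$, Part II of Theorem \ref{thm:example} applies and gives $mJ_k\ge L^{-C}\eps^{-\gamma_+}$. If $m\le n^c$, Part III gives
\[
mJ_k\ge L^{-C}m^{1-s}\eps^{-s(1+\theta)/(2A)}\ge L^{-C}\eps^{-\gamma_+},
\]
because $s(1+\theta)/(2A)>\gamma_+$ and $c$ is small. Since $\eps^{-\gamma_+}/n=\eps$, the claim follows. By \eqref{eq:gap}, it implies Part II after $c$ is decreased once more.

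III. Take $\theta=(1/\beta-1)/s$. The range of $\beta$ ensures that $0<\theta<1/(s-2)$. For a pair attaining $N(\eps)$, write $m=\eps^{-\mu/(2A)}$ and $k+1=\eps^{-\kappa/(2A)}$. As $\eps\to0$, Parts I and III of Theorem \ref{thm:example} give
\[
\mu+s\kappa\le1+s\theta+o(1),\qquad\mu+\kappa\ge1+\theta-o(1).
\]
By \eqref{eq:gap}, the first inequality is incompatible with the conclusion of Part II of that theorem. So the degree condition there fails, and $\kappa\ge\theta A/(A+1)-o(1)$. Up to terms $o(1)$, these three inequalities imply
\[
\theta-\frac\theta{A+1}\le\kappa\le\theta,\qquad1\le\mu\le1+\frac{s\theta}{A+1}.
\]
Finally, $\log m/\log N=\mu/(\mu+s\kappa)+o(1)$. If $A$ is large enough, this is within $\eta$ of $1/(1+s\theta)=\beta$ for all small $\eps$.
\end{proof}

\section{Auxiliary results}\label{ap:aux}

The first lemma compares a normal density with a normal mixture. Parts (a) and (d) express the familiar fact that the spread of a mixing distribution enters the divergence only through the square of its variance; compare \citet{chen1995}. This is the source of the factor two in Corollary \ref{cor:threshold}.

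\begin{lemma}\label{l:normal}
Fix $x$, and write $D=D_f(x)$, $g_j=g_j(x)$ and $r_j=q_j(x)-h(x)$. For a non-empty set $J$ of experts, put $b=\sum_{j\notin J}g_j$ and $\mu_l=\sum_{j\in J}g_jr_j^l/(1-b)$. Let $\Lambda\ge2$. With an absolute constant $C$,

(a) $\sum_jg_j(r_j^2\wedge1)\le C\sqrt D$;

(b) $\sum_jg_j1\{|r_j|>\Lambda\}\le C(D+e^{-\Lambda})$;

(c) if $|r_j|\le\Lambda$ for all $j\in J$, then $|\mu_1|\le C\Lambda(\sqrt D+b+e^{-\Lambda})$;

(d) if $|r_j|\le1$ for all $j\in J$ and $b\le1/2$, then $D\le C(b+\mu_1^2+\mu_2^2)$.
\end{lemma}

\begin{proof}
After a translation, the two densities are $\phi$ and $f=\sum_jg_j\phi(\cdot-r_j)$. We use the standard inequalities $\int|f-\phi|\le\sqrt{2D}$ and $\int(\sqrt f-\sqrt\phi)^2\le D$.

(a) We have $\int e^{-y^2/2}\phi(y-r)\,dy=2^{-1/2}e^{-r^2/4}$. Hence $\sum_jg_j(1-e^{-r_j^2/4})\le2\sqrt D$. It remains to note that $1-e^{-r^2/4}\ge(r^2\wedge1)/5$.

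(b) Let $S=\{|y|>\Lambda\}$. An expert with $|r_j|>\Lambda$ gives $S$ probability at least $1/2$. On the other hand, $\int_Sf\le2\int_S\phi+2D\le4e^{-\Lambda}+2D$.

(c) Let $F(y)=y\,1\{|y|\le2\Lambda\}$. Then $\int F\phi=0$, so $|\int Ff|\le2\Lambda\sqrt{2D}$. For $|r|\le\Lambda$, the normal tail bound gives $|\int F(y)\phi(y-r)\,dy-r|\le C\Lambda e^{-\Lambda}$. The experts outside $J$ contribute at most $2\Lambda b$ in absolute value to $\int Ff$. This bounds $(1-b)|\mu_1|$ as required, and $b|\mu_1|\le\Lambda b$.

(d) Let $f_J$ be the normalized mixture of the experts in $J$. Since $f\ge(1-b)f_J$, and the KL divergence is at most the chi-square divergence,
\[
D\le2b+\int\frac{(f_J-\phi)^2}{f_J}.
\]
The ratio $f_J/\phi$ is an average of the functions $e^{r_jy-r_j^2/2}$, so it is at least $e^{-|y|-1/2}$. Taylor's formula in $r_j$ gives $|f_J/\phi-1-\mu_1y|\le C\mu_2(1+y^2)e^{|y|}$. The integral is therefore at most $C(\mu_1^2+\mu_2^2)$.
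\end{proof}

The next lemma is the usual passage to hard gates, as in \citet{jiang1999}. We state it in a form that can be iterated within a single softmax layer.

\begin{lemma}\label{l:glue}
Let $h$ be bounded, and let $P_1,\dots,P_l$ be the cells of a power partition of a convex body $P$. Then
\[
E_{m_1+\dots+m_l,\,k}(h;P)\le\sum_{i=1}^lE_{m_i,k}(h;P_i).
\]
\end{lemma}

\begin{proof}
Let $\ell_i$ be the affine function that defines $P_i$. Take any $f_i\in\F_{m_i,k}$, with scores $\ell_{ij}$ and means $q_{ij}$. Combine all these experts in one model with scores $\ell_{ij}+\tau\ell_i$, and let $\tau\to\infty$. For almost every $x\in P_i$, the weights of the experts of $f_i$ converge to their weights in $f_i$, and all other weights tend to zero.

At each $x$, the log-likelihood ratio is bounded by a constant times $1+|y|$, uniformly in the weights. So the divergence is a continuous function of the weights. By convexity it is at most $\max_{i,j}(q_{ij}-h)^2/2$, which is bounded on $P$. Dominated convergence shows that the error of the combined model tends to $\sum_i\int_{P_i}D_{f_i}$.
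\end{proof}

\begin{lemma}\label{l:classical}
Let $F$ be a polynomial in one variable of degree at most $d$.

(a) For every $\zeta\in\mathbb C$, $|F(\zeta)|\le(1+2|\zeta|)^d\max_{[-1,1]}|F|$.

(b) If $F$ is real and $|F|\le1$ on an interval, except on a subset of relative measure at most $\eta\le1/2$, then $|F|\le e^{4d\sqrt\eta}$ on the whole interval.

(c) If $\psi_j$ and $z_j$ form a finite non-empty family of complex numbers with $|\operatorname{Im}\psi_j|\le1$, then $\sum_je^{-\psi_j}\ne0$ and $|\sum_je^{-\psi_j}z_j|\le2\max_j|z_j|\cdot|\sum_je^{-\psi_j}|$.
\end{lemma}

\begin{proof}
Bernstein's growth inequality bounds $|F(\zeta)|$ by $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^d\max_{[-1,1]}|F|$, which gives (a). In (b), the Remez inequality bounds $|F|$ by the value of the Chebyshev polynomial of degree $d$ at $(1+\eta)/(1-\eta)$. That value is at most $\{(1+\sqrt\eta)/(1-\sqrt\eta)\}^d\le e^{4d\sqrt\eta}$. For both inequalities see \citet[Chapter 5]{borwein1995}. Part (c) follows from $\operatorname{Re}e^{-\psi_j}\ge\cos(1)\,|e^{-\psi_j}|$ and $\cos(1)>1/2$.
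\end{proof}

\end{document}
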